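# Lower Bounds for the Synthesis of Control Barrier Functions and for Alternating Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) certify that a system can be kept in a safe region. Polynomial CBFs are usually sought by alternating between two sum-of-squares programs. Clark proved that checking a candidate is NP-hard and that his alternating descent stops in finitely many steps. This paper gives two limits on synthesis. First, for every fixed $d\ge2$, deciding whether a polynomial system has a CBF of degree at most $d$ for the unit ball is $\exists\forall\mathbb R$-complete. Second, alternating descent can simulate any counter machine. The second result assumes that the programs are solved exactly and that three of the multipliers are taken constant whenever this is optimal. It holds for every choice of degree bounds, with a system and a weight polynomial built for those bounds, and with the exterior of a ball as the safe region. In this setting we obtain a fixed system with an undecidable basin of attraction, and a fixed system for which predicting the outcome at a given tolerance is PSPACE-hard. We also obtain a four-state system on which the worst-case number of stages at tolerance $\epsilon$ is $\Theta(1/\epsilon)$. For each of the three, one linear program finds a CBF.

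## I. Introduction

A safety guarantee for a control system usually rests on a set of safe states that the controller never has to leave. Control barrier functions describe such a set by one inequality [2]. For polynomial systems, Clark [1] characterized valid candidates by sum-of-squares (SOS) conditions and showed that checking a candidate is NP-hard.

Finding a candidate is less well understood. The SOS conditions are bilinear in the barrier and its multipliers, so Algorithm 1 of [1] optimizes over the two in turn. It is shown there that the algorithm terminates for each positive tolerance, and its basin of attraction is estimated by random trials. The complexity of synthesis, the number of iterations, and the nature of the basin are left undetermined.

We first classify the synthesis problem. At each fixed degree $d\ge2$, with the unit ball as safe region, it is complete for the second level $\exists\forall\mathbb R$ of the real polynomial hierarchy (Theorem 1). Unless that hierarchy collapses, no polynomial-time translation into bilinear matrix inequalities is exact.

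Our main result concerns the algorithm. For every choice of degree bounds, we construct instances on which its iterates carry out a prescribed computation (Theorem 2 and Lemma 4). We assume exact solutions and a condition on the choice among optimal multipliers (Assumption 1). The condition holds automatically when three of the multipliers are scalars. There are three consequences.

- For one fixed system, it is undecidable whether the descent succeeds from a given rational candidate at some tolerance. No computable rule supplies a sufficient tolerance or iteration limit. Under Gaussian affine initialization, the success probability approaches its limit at no computable rate (Theorem 3).
- For another fixed system, predicting the outcome from the candidate and the tolerance is PSPACE-hard (Theorem 4).
- The elementary $O(1/\epsilon)$ bound on the number of iterations is attained with four states and two inputs (Theorem 5).

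On these instances a certificate can be found by linear programming, so the difficulty comes from the alternation itself.

Section II reviews earlier work, and Section III fixes the model. Section IV treats the existence of a CBF, and Section V treats alternating descent. Section VI works out a small case, and Section VII closes the paper. Three lemmas are proved in the appendices.

## II. Related Work

Alternation between a barrier and its multipliers goes back at least to the work on barrier certificates [3]. It is used for CBFs in [1], [4] and, recently, in [5]. We analyze the version in [1], whose objective and stopping rule are explicit.

Ahmadi, Majumdar, and Tedrake [6] proved NP-hardness of several problems for polynomial vector fields, including invariance of a ball and existence of a quadratic Lyapunov function. Like them, we encode positivity of a form in a vector field. Bilinear matrix inequalities are NP-hard [7], and control invariance of polytopes is coNP-complete for discrete-time linear systems [8]. Template invariants of programs lead to the second level of the Boolean polynomial hierarchy [9]. Theorem 1 is a real, continuous-time counterpart. It uses the complete problems of Schaefer and Štefankovič [10], which build on [11].

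Lyapunov stability of polynomial vector fields [12] and existence of polyhedral invariants of unrestricted size [13] are undecidable. Our undecidability result is of a different kind. The degrees are fixed, so existence of a certificate is decidable, and in our examples a certificate is known. The undecidable question is whether the algorithm reaches one.

Coordinate methods can cycle [14], and they can stop at points that are not locally optimal for biconvex matrix inequalities [15]. The idea of measuring an algorithm by the difficulty of predicting its output has been applied to the simplex method [16]. The closest result known to us is that of Roughgarden and Wang [17], who proved PSPACE-completeness for the $k$-means method, itself an alternating minimization. Those methods have finitely many states on each instance. We know of no earlier undecidability result for alternating convex minimization.

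Simulation of machines by piecewise-linear maps is classical [18], [19]. Making such a map homogeneous and damping it by a factor $1/2$ is a device from [20]. Lemma 4 is a variant of these constructions. The new steps are Lemmas 2 and 3, which make the SOS programs of [1] iterate such a map.

## III. Model and Preliminaries

This section describes the synthesis problem, the algorithm, and the results that we quote. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm. The entrywise positive part of $\xi$ is $\xi_+$, and $\mathbf 1$ is the all-ones vector.

### A. System Model and Alternating Descent

As in the synthesis section of [1], the system is

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

and the safe region is $\mathcal S=\{x:h(x)\ge0\}$. The data $f,g,h$ are polynomial with rational coefficients. Put $L_fb=\frac{\partial b}{\partial x}f$ and $L_gb=\frac{\partial b}{\partial x}g$.

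**Definition 1.** A $C^1$ function $b$ is a *CBF for $\mathcal S$* if

1. the set $\mathcal C=\{b\ge0\}$ is nonempty and contained in $\mathcal S$;
2. $\nabla b\ne0$ on $\{b=0\}$;
3. $L_fb(x)\ge0$ whenever $b(x)=0$ and $L_gb(x)=0$.

It is *strict* if the inequality in condition 3 is strict.

Condition 3 is the viability condition of [1]. For compact $\mathcal C$ it is equivalent to the usual class-$\mathcal K$ inequality, because $\sup_u(L_fb+L_gb\,u)$ is lower semicontinuous.

Fix an SOS polynomial $\Lambda$, which we call the *weight*. Algorithm 1 of [1] minimizes $\rho$ subject to

$$\alpha L_fb+(L_gb)\theta+\eta b+\rho\Lambda-1\in SOS, \tag{2}$$

$$-\beta b+wh-1\in SOS. \tag{3}$$

The multipliers $\alpha,\beta$ are SOS polynomials, and $\theta_1,\dots,\theta_m,\eta,w$ are arbitrary polynomials. The degree of $b$ is at most $d\ge1$. Each multiplier has its own degree bound, and $D\ge0$ is the largest of these.

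A run starts from a candidate $b^0$ and proceeds in stages $t=1,2,\dots$

- At an odd stage it solves the *multiplier program*, in which $b$ is fixed.
- At an even stage it solves the *barrier program*, in which all multipliers are fixed.

Let $\rho_t$ be the optimal value at stage $t$. The run *succeeds* if $\rho_t\le0$. Otherwise it *fails* if the program is infeasible, or if $t\ge2$ and $\rho_{t-1}-\rho_t<\epsilon$. We allow $\epsilon=0$, which disables the last test.

Optimal solutions need not be unique, and [1] does not say which one is returned. Sections V and VI use the following assumption.

**Assumption 1.** Every program is solved exactly. If a multiplier program has an optimal solution in which $\eta,\beta,w$ are constant, then such a solution is returned.

If $\eta,\beta,w$ have degree bound zero, every choice of optimal solutions is allowed, whatever the degree bounds for $b,\alpha,\theta$. For general degree bounds, the assumption holds when ties are broken by minimizing the largest degree of $\eta,\beta,w$.

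### B. Preliminary Results

The class $\exists\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\exists\zeta\,\forall\omega\,\varphi(\zeta,\omega)$ over the reals. Here $\varphi$ is a Boolean combination of polynomial inequalities with integer coefficients. The class $\exists\mathbb R$ is defined likewise with only existential quantifiers.

**Fact 1 ([10]).** Deciding sentences

$$\exists\zeta\in[0,1]^k\ \ \forall\omega\in[0,1]^l:\quad P(\zeta,\omega)>0, \tag{4}$$

where $P$ is an explicitly given integer polynomial, is $\exists\forall\mathbb R$-complete.

We may assume $\deg P\le4$. Indeed, $P\le0$ can be written as an equation with a scaled slack variable in $[0,1]$. Further variables in $[0,1]$ for partial products turn this into a system of quadratic equations. Replace $P$ by the sum of their squares and quantify the new variables universally.

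A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. An increment state adds one to a counter and moves to a specified state. A test state branches on whether a counter is zero, and subtracts one if it is not. There are two halting states, *accept* and *reject*. The input $k$ is placed in the first counter, and the others start at zero. Let $T(k)\le\infty$ be the number of steps. We assume that, just before halting, the machine tests each counter repeatedly until it finds it zero.

**Fact 2 ([21]).** For every recursively enumerable set, some counter machine accepts its members and runs forever on all other inputs. Every language in PSPACE, with words coded as binary integers $k$, is decided by a counter machine with $T(k)\le2^{\mathrm{poly}(\log k)}$.

The time bound comes from the standard simulation. It keeps the two halves of the tape in two counters, and implements each move by multiplications and divisions by a constant.

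## IV. Problem Formulation: Existence of a CBF

This section gives a lower bound that applies to every synthesis method.

**Problem 1.** Fix $d$. Given $f$ and $g$, decide whether (1) has a polynomial CBF of degree at most $d$ for $\mathcal S=\{|x|\le1\}$.

We first express (4) through a family of forms. The proof is in Appendix A.

**Lemma 1.** From a sentence (4) one can compute in polynomial time a nonzero polynomial $Q(a,y)$ of degree at most 14, homogeneous of degree 8 in $y$, such that the following are equivalent:

1. The sentence is true.
2. $Q(a^*,\cdot)$ is positive definite for some $a^*$ with $|a^*|<1$.
3. $Q(a,\cdot)\ge0$ for all $a$ in some nonempty open set.

**Theorem 1.**

(a) For each $d\ge2$, Problem 1 is $\exists\forall\mathbb R$-complete. It is already $\exists\forall\mathbb R$-hard to distinguish systems that have a CBF of the form $\delta^2-|x-x^*|^2$ from systems that have no $C^1$ CBF.

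(b) Deciding whether there is a strict CBF of degree at most two for the unit ball is also $\exists\forall\mathbb R$-complete.

Both lower bounds hold with $\deg f\le15$ and constant $g$.

*Proof.* For membership, quantify existentially over the coefficients of $b$ and a point of $\mathcal C$. The rest of Definition 1 is a universal statement about $x$.

(a) Let $x=(a,y)$, $g=0$, and

$$\dot a=0,\qquad \dot y=-Q(a,y)\,y .$$

If the sentence is true, take $b=\delta^2-|a-a^*|^2-|y|^2$ with $\delta$ small. Then $\mathcal C\subseteq\mathcal S$, and $L_fb=2Q|y|^2\ge0$ on $\mathcal C$.

Conversely, let $b$ be any $C^1$ CBF. By Nagumo's theorem, $\mathcal C$ is positive invariant. Along a trajectory, $y$ stays on a ray. It is unbounded if $Q<0$ and tends to zero if $Q>0$. Hence $Q\ge0$ on $\mathcal C$.

The set $\mathcal C$ has interior and $Q$ is a nonzero polynomial, so $Q>0$ on a nonempty open subset of $\mathcal C$. Passing to the limits of its trajectories gives $b(a,0)\ge0$ for all $a$ in a nonempty open set $A$.

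Fix $a\in A$. If $b(a,0)>0$, then $Q(a,\cdot)\ge0$ near zero, and hence everywhere. If $b(a,0)=0$, then $a$ is a local minimizer of $b(\cdot,0)$. Thus $\nabla_ab(a,0)=0$, and so $\nabla_yb(a,0)\ne0$. Whenever $\nabla_yb(a,0)^Ty>0$, the point $(a,sy)$ lies in $\mathcal C$ for small $s>0$. The even form $Q(a,\cdot)$ is therefore nonnegative on an open half-space, and hence everywhere. By Lemma 1 the sentence is true.

(b) Let $a\in\mathbb R^r$, $Y=(y^1,\dots,y^{r+1})$, and $\tilde Q(a,Y)=\sum_iQ(a,y^i)$. Consider

$$\dot a=u,\qquad \dot Y=-\tilde Q(a,Y)\,Y .$$

If the sentence is true, take $b=\delta^2-|a-a^*|^2-|Y|^2$ with $\delta$ small. At a boundary point with $L_gb=0$ we have $a=a^*$ and $Y\neq0$, so $L_fb>0$.

Conversely, let $b$ be a strict CBF of degree at most two. Since $\mathcal C$ is bounded and nonempty, the Hessian of $b$ is negative definite. The maximizer $a(Y)$ of $b(\cdot,Y)$ is affine in $Y$. Put $\bar b(Y)=b(a(Y),Y)$, so that $\mathcal E=\{\bar b\ge0\}$ is a solid ellipsoid. Strictness gives

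$$\tilde Q(a(Y),Y)\;\nabla\bar b(Y)^TY<0\qquad(Y\in\partial\mathcal E).$$

The second factor is negative at a point of $\mathcal E$ farthest from the origin. Since $\partial\mathcal E$ is connected, that factor is negative on all of $\partial\mathcal E$, and the first factor is positive there. The origin is interior to $\mathcal E$, since otherwise the second factor would be nonnegative at the nearest point.

Fix $y\ne0$. The subspace $\{(s_1y,\dots,s_{r+1}y):s\in\mathbb R^{r+1}\}$ has dimension $r+1$. It therefore contains a line through the origin on which $a(Y)=a(0)$. Where this line meets $\partial\mathcal E$, we get $Q(a(0),y)\sum_is_i^8>0$. So $Q(a(0),\cdot)$ is positive definite. This persists for nearby parameters, and Lemma 1 shows that the sentence is true. ∎

Feasibility of bilinear matrix inequalities lies in $\exists\mathbb R$. An exact polynomial-time translation of Problem 1 into such inequalities would therefore imply $\exists\forall\mathbb R=\exists\mathbb R$.

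## V. Problem Formulation: Outcome of Alternating Descent

We now fix the system and let the starting point vary.

**Problem 2.** Fix $f,g,h,\Lambda$ and the degree bounds. Given a candidate $b^0$ with rational coefficients, decide whether alternating descent succeeds (i) for some $\epsilon>0$, or (ii) for a given rational $\epsilon>0$.

The argument has three steps. The SOS programs are made to minimize a prescribed convex function over two blocks of variables in turn. The function is chosen so that this iterates a piecewise-linear map. Finally, the map is chosen to run a counter machine.

### A. Computation by Alternating Descent

The state is $x=(y,z)$, with $y=(y_0,y')\in\mathbb R\times\mathbb R^r$ and $z\in\mathbb R$. Throughout, $h=|x|^2-1$, so the task is to avoid a ball.

**Definition 2.** A candidate $b$ *represents* $p\in\mathbb R^r$ if

$$b=c_0(y_0+p^Ty')+e(z),\qquad c_0>0,\quad\deg e\le d,$$

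and (3) holds for some constants $\beta\ge0$ and $w$. Multipliers *represent* $q\in\mathbb R^m$ if $\alpha,\beta,w$ are positive constants, $\theta=\alpha q$, and $\eta=0$.

For nonconstant affine $b$, the requirement on (3) is met whenever $b(0)<-|\nabla b|$. To see this, take $w=\beta|\nabla b|/2$ and $\beta$ large.

Define

$$\psi(v)=\frac{1+v}{2+v}\quad(v>0),\qquad\psi(v)=0\quad(v<0).$$

**Lemma 2.** Let $F(p,q)=\max_{1\le j\le J}F_j(p,q)$, where the $F_j$ are affine functions on $\mathbb R^r\times\mathbb R^m$ with rational coefficients. For any degree bounds there are a system (1) with $n=r+2$ and a rational weight with $\Lambda-1\in SOS$ such that, under Assumption 1, the following hold.

(a) Suppose $b$ represents $p$, and $F(p,\cdot)$ has a unique minimizer $q$, with value $v\ne0$. Then the multiplier program attains the optimal value $\psi(v)$. If $v>0$, the returned multipliers represent $q$.

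(b) Suppose the multipliers represent $q$, and $F(\cdot,q)$ has a unique minimizer $p$, with value $v\ne0$. Then the barrier program attains the optimal value $\psi(v)$. If $v>0$, every optimal $b$ represents $p$.

(c) If $v<0$ in (a) or (b), the candidate with which the run ends is a strict CBF for $\mathcal S$.

(d) Suppose $b$ represents $p$, and some $F_j$ that does not depend on $q$ is positive at $p$. Then $b$ is not a CBF.

The proof is in Appendix B. It places each $F_j$ on its own level set of a Chebyshev polynomial. A polynomial of low degree has the same mean on all these level sets, so nonconstant multipliers gain nothing.

We next choose $F$. Let $W\in\mathbb Q^{\nu\times\nu}$ and put

$$\Phi(\xi)=(W\xi)_+,\quad L=\lceil\|W\|\rceil,\quad M=2L+2,\quad\Delta(\xi)=M\mathbf 1^T\xi-\|\Phi(\xi)\|.$$

Let $\mathcal K=\{\xi:\mathbf 1^T\xi\ge\|\xi\|/2\}$. This cone contains every nonnegative vector, and

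$$\|\xi\|\le\Delta(\xi)\le M\|\xi\|\qquad(\xi\in\mathcal K). \tag{5}$$

For $p=(a,\xi)$ and $q=(a',\xi')$ in $\mathbb R\times\mathbb R^\nu$, define

$$V(p,q)=a'-a-M\mathbf 1^T\xi'+\sum_{i=1}^\nu\max\{\xi_i,\,-\xi_i,\,2(W\xi')_i-\xi_i\},$$

$$F(p,q)=\max\Big\{a+a'+2\max\{0,V(p,q),V(q,p)\},\ a-1,\ a'-1\Big\}. \tag{6}$$

The function $F$ is symmetric in $p$ and $q$, and it is a maximum of finitely many rational affine functions.

**Lemma 3.** Let $q=(a',\xi')$ with $\xi'\in\mathcal K$. Put $a^+=a'-\Delta(\xi')$ and $\xi^+=\Phi(\xi')$. If $a^+\ge-1$, then $q^+=(a^+,\xi^+)$ is the unique minimizer of $F(\cdot,q)$, and $F(q^+,q)=a'+a^+$.

*Proof.* For real $s,s'$ we have $\max\{s,-s,2s'-s\}=|s-s'_+|+s'_+$. Hence

$$V(p,q)=a^+-a+\|\xi-\xi^+\|.$$

Using $2V_+=V+|V|$, we obtain

$$F(p,q)\ge a'+a^++\|\xi-\xi^+\|+|V(p,q)|.$$

The right side exceeds $a'+a^+$ unless $p=q^+$. At that point $V(q^+,q)=0$, and

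$$\begin{aligned}V(q,q^+)&=-\Delta(\xi')-M\|\xi^+\|+\|\xi'-\Phi(\xi^+)\|+\|\Phi(\xi^+)\|\\&\le\|\xi'\|-\Delta(\xi')+(2L-M)\|\xi^+\|\le0 .\end{aligned}$$

Since $a'\ge a^+\ge-1$, the last two entries of (6) are at most $a'+a^+$. ∎

The *orbit* of $(a_0,\xi_0)$ is defined by

$$\xi_{t+1}=\Phi(\xi_t),\qquad a_{t+1}=a_t-\Delta(\xi_t),\qquad v_{t+1}=a_t+a_{t+1}.$$

Call it *admissible* if $a_0\in[2,3]$, $\xi_0\in\mathcal K$, and, for all $t\ge0$, $M\|\xi_t\|\le1/2$ and $v_{t+1}\ne0$.

**Theorem 2.** For every $W\in\mathbb Q^{\nu\times\nu}$ and every choice of degree bounds, there are a system with $\nu+3$ states and $\nu+1$ inputs and a weight with $\Lambda-1\in SOS$ with the following property. Suppose $b^0$ represents a point $(a_0,\xi_0)$ whose orbit is admissible. Then in every run satisfying Assumption 1:

1. Each stage $t$ that is performed has $\rho_t=\psi(v_t)$.
2. If $v_t>0$, the output of stage $t$ represents $(a_t,\xi_t)$. If $v_t<0$, the run succeeds with a strict CBF.
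3. A candidate that represents $(a_t,\xi_t)$ with $a_t>1$ is not a CBF.

*Proof.* Apply Lemma 2 to (6) and use induction on $t$. Every $\xi_t$ lies in $\mathcal K$, so (5) gives $0\le a_t-a_{t+1}\le1/2$. In particular $a_1\ge-1$. If a stage $t\ge2$ is performed, then $v_{t-1}>0$, so $a_{t-2}>0$ and $a_t>-1$.

Lemma 3 therefore applies at each stage, to either block by symmetry. Claims 1 and 2 follow from Lemma 2(a)–(c). Claim 3 follows from Lemma 2(d), applied to the affine piece $a-1$. ∎

All these systems are easy to certify. The condition $F(p,q)\le-1$ is a system of linear inequalities, and any solution gives a certificate (Step 1 of Appendix B). One solution is $p=q=(-1/2,0)$, which gives the CBF $y_0-y_1/2-2$.

We record two observations for later use. First, $v_t\le6$ on an admissible orbit. So for $t\ge2$ with $v_t>0$,

$$\psi(v_{t-1})-\psi(v_t)=\frac{v_{t-1}-v_t}{(2+v_{t-1})(2+v_t)}\ge\frac{\Delta(\xi_{t-2})+\Delta(\xi_{t-1})}{64}. \tag{7}$$

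Second, if $M\|\xi_0\|\le1/2$, then the candidate

$$b^0=y_0+\tfrac73y_1+\xi_0^T(y_2,\dots,y_{\nu+1})-4 \tag{8}$$

represents $(7/3,\xi_0)$. If $W$ and $\xi_0$ have dyadic entries, each $v_t$ differs from $14/3$ by a dyadic rational and so is nonzero.

### B. The Basin of Attraction

The next lemma is proved in Appendix C. Write $\xi^{(k)}=(1,k+\frac14,0,\dots,0)$.

**Lemma 4.** For every counter machine and every $\gamma\in\{1/2,1\}$ there are a dyadic matrix $W$ and a positive integer $C$ with the following property. Let $k\in\mathbb N$, $\sigma>0$, and

$$\|\xi_0-\sigma\xi^{(k)}\|\le\frac{\sigma}{C(k+1)}. \tag{9}$$

Then $\xi_0\in\mathcal K$ and, with $T=T(k)$,

$$\tfrac12\sigma\gamma^t\le\|\xi_t\|\le C\sigma\gamma^t(k+t+1)\qquad(0\le t\le T+2).$$

If the machine accepts $k$, then $\xi_t=\xi_{T+2}$ for all $t>T+2$. If it rejects $k$, then $\xi_t=0$ for all $t>T+2$.

**Theorem 3.** For every choice of degree bounds there are a fixed system and weight such that the following hold under Assumption 1.

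(a) Problem 2(i) is undecidable, even for affine $b^0$.

(b) Consider the rational affine candidates from which the descent succeeds for some $\epsilon>0$. No computable function bounds the number of stages needed for all of them, and none supplies a sufficient positive tolerance for all of them.

(c) Let $b^0$ be affine with independent standard normal coefficients, let $\epsilon=0$, and let ties be broken measurably. Let $\tau$ be the stage of success, with $\tau=\infty$ if there is none. No computable function $t(\cdot)$ satisfies

$$\Pr\{t(j)<\tau<\infty\}\le1/j\qquad\text{for all }j\ge1.$$

*Proof.* Take a machine that accepts an undecidable recursively enumerable set $H$ and runs forever on other inputs. Apply Lemma 4 with $\gamma=1/2$, and then Theorem 2. Given $k$, compute a power of two $\sigma_k$ with

$$MC\sigma_k\sum_{t\ge0}2^{-t}(k+t+1)=MC\sigma_k(2k+4)\le\tfrac12 .$$

Let $a_0\in[2,3]$, and let $\xi_0$ satisfy (9) with $\sigma=\sigma_k$. Then $M\|\xi_t\|\le1/2$ for all $t$, and $a_t\ge3/2$ for $t\le T(k)+2$.

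If $k\notin H$, the orbit is admissible and $a_t\ge3/2$ for all $t$. No run succeeds, and no candidate that it produces is a CBF.

If $k\in H$, then $\xi_t$ is never zero and is eventually constant. By (5), $a_t\to-\infty$. Provided that no $v_t$ vanishes, the run with $\epsilon=0$ succeeds at a finite stage later than $T(k)$. Its finitely many decrements are positive by (7), so it also succeeds for all small $\epsilon>0$.

Now use the candidate (8) with $\xi_0=\sigma_k\xi^{(k)}$, for which no $v_t$ vanishes. This reduces $H$ to Problem 2(i) and proves (a).

For these candidates the values $\psi(v_t)$ are computable rationals, and a run with $\epsilon>0$ terminates. Either function in (b) would therefore decide $H$.

For (c), consider the affine candidates with $b(0)<-|\nabla b|$ that represent a pair $(a_0,\xi_0)$ as above. Their coefficient vectors contain a rational box of positive volume that is computable from $k$. Its probability exceeds $1/j_k$ for a computable integer $j_k$. For each $\xi_0$, only countably many $a_0$ make some $v_t$ vanish. Hence $k\in H$ implies

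$$\Pr\{T(k)<\tau<\infty\}>1/j_k.$$

A function as in (c) would then satisfy $T(k)<t(j_k)$ for every $k\in H$, which would decide $H$. ∎

Part (c) concerns the kind of success probability that [1] estimates by sampling. For this system there is no computable way to choose a run length that brings the truncation bias of such an estimate below a prescribed level.

### C. Computational Complexity at a Given Tolerance

A positive tolerance forces termination, but the outcome remains hard to predict.

**Theorem 4.** For every choice of degree bounds there are a fixed system and weight for which, under Assumption 1, Problem 2(ii) is PSPACE-hard. Here $b^0$ is affine, and $b^0$ and $\epsilon$ are written in binary.

*Proof.* By Fact 2, some counter machine decides a PSPACE-complete language within $\bar T(k)=2^{\mathrm{poly}(\log k)}$ steps. Apply Lemma 4 with $\gamma=1$, and then Theorem 2. Given $k$, choose a power of two $\sigma$, of polynomial bit length, with

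$$MC\sigma(\bar T+3)(k+\bar T+3)\le\tfrac12 .$$

Use the candidate (8) with $\xi_0=\sigma\xi^{(k)}$, and set $\epsilon=\sigma/128$. The orbit is admissible.

If the machine rejects, then $a_t\ge3/2$ for all $t$, so the run cannot succeed. If it accepts, then $\Delta(\xi_t)\ge\sigma/2$ for all $t$. By (7), each decrement before success is at least $\sigma/64>\epsilon$. Since $v_t\to-\infty$, the run succeeds. ∎

### D. Scope of the Results

The systems and weights above depend on the degree bounds, and their safe region is unbounded. We make no claim about a weight prescribed in advance, or about runs with rounding errors.

Some restriction on ties is needed once $\eta$ may be nonconstant. Take $d=1$ and allow affine $\eta$. In Lemma 2(a) with $v>0$, replacing $\eta=0$ by $\eta=b$ adds a square to (2) and preserves optimality. The next candidate $\tilde b$ must then make $b\tilde b$ bounded below in $y$. This forces $\nabla_y\tilde b$ to be a nonnegative multiple of $\nabla_yb$. Restricting (2) to $\{b=0\}$, as in Appendix B, shows that $\rho$ cannot decrease. That choice of multipliers stops the run at once for every $\epsilon>0$.

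## VI. Case Study: A System with Four States

The scalar case $\nu=1$ can be solved by hand, and it settles the worst-case number of stages. For $W=1$ we have $M=4$ and

$$V(p,q)=a'-a-4\xi'+\max\{\xi,-\xi,2\xi'-\xi\},$$

so $F$ is a maximum of nine affine functions.

**Theorem 5.** If $\Lambda-1\in SOS$, an exact run with tolerance $\epsilon>0$ has at most $2+1/\epsilon$ stages. For every choice of degree bounds there are such a weight and a fixed system with four states and two inputs that attain this order. Specifically, under Assumption 1, for every $0<\epsilon\le1/256$ some rational affine $b^0$ leads to success only after more than $1/(42\epsilon)$ stages.

*Proof.* If the first program is feasible, the choice $\alpha=\theta=\eta=0$ gives $\rho_1\le1$. If a stage $t\ge2$ is performed, then $0<\rho_{t-1}\le1-(t-2)\epsilon$. This gives the upper bound.

For the lower bound, apply Theorem 2 with $W=1$. Use (8) with $\xi_0=\sigma$, where $\sigma$ is a power of two in $[16\epsilon,32\epsilon)$. Then

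$$\xi_t=\sigma,\qquad\Delta(\xi_t)=3\sigma,\qquad v_t=\tfrac{14}3-3\sigma(2t-1),$$

and the orbit is admissible. By (7), each decrement before success is at least $6\sigma/64>\epsilon$. The run succeeds at the first $t$ with $v_t<0$. This $t$ exceeds $7/(9\sigma)>1/(42\epsilon)$. ∎

The choice $W=1/2$ gives a different behavior. For $a_0\in[2,3]$ and $0<\xi_0\le1/8$ we have

$$a_t=a_0-7\xi_0(1-2^{-t})>1.$$

With $\epsilon=0$, there is therefore an open set of affine starting points from which the objective decreases strictly forever and no candidate is a CBF.

## VII. Conclusions

At every fixed degree $d\ge2$, the existence of a polynomial CBF for the unit ball is $\exists\forall\mathbb R$-complete. Under Assumption 1, the alternating descent of [1] can carry out arbitrary computations on instances that linear programming solves. Its termination guarantee sharpens to $O(1/\epsilon)$ stages when $\Lambda-1$ is SOS, and this order cannot be improved. Its basin of attraction admits no general membership test, even for one fixed system.

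We have not determined whether the same behavior occurs for compact safe regions. It is also open for the multipliers that an interior-point solver selects when $\eta$ has positive degree.

## Appendix A. Proof of Lemma 1

Assume $\deg P\le4$ and $k,l\ge1$. Let $a=(a_0,\dots,a_k)$, and put $\zeta_i=(k+1)a_i$ for $1\le i\le k$. Let $y=(s,s',\tau,\lambda)\in\mathbb R^l\times\mathbb R^l\times\mathbb R\times\mathbb R^k$. Define

$$\hat P=\tau^8P\big(\zeta,s_1^2/\tau^2,\dots,s_l^2/\tau^2\big),\qquad G=\sum_{i=1}^l(s_i^2+s_i'^2-\tau^2)^4,$$

$$Q=a_0^2(\hat P-a_0^2\tau^8)+G+\sum_{i=1}^k\zeta_i(1-\zeta_i)\lambda_i^8 .$$

This is a nonzero polynomial with the stated degrees, and it is computable in polynomial time.

*1 implies 2.* By compactness and continuity, there is a witness $\zeta\in(0,1)^k$ for (4). The last sum in $Q$ is then positive definite in $\lambda$.

Consider the unit sphere in $(s,s',\tau)$. Where $G=0$ we have $\tau\ne0$ and $s_i^2/\tau^2\in[0,1]$, so $\hat P>0$. Thus $\hat P$ has a positive lower bound on an open neighborhood of $\{G=0\}$, and $G$ has a positive lower bound outside it. For small $a_0\ne0$, the form $a_0^2(\hat P-a_0^2\tau^8)+G$ is positive on the whole sphere, and $|a|<1$.

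*2 implies 3.* Positive definiteness is an open condition.

*3 implies 1.* Choose $a$ in the open set with $a_0\ne0$. Setting $(s,s',\tau)=0$ shows that $\zeta\in[0,1]^k$. For $\omega\in[0,1]^l$, set $\lambda=0$, $\tau=1$, $s_i=\sqrt{\omega_i}$, and $s_i'=\sqrt{1-\omega_i}$. Then $Q\ge0$ gives $P(\zeta,\omega)\ge a_0^2>0$. ∎

## Appendix B. Proof of Lemma 2

**Construction.** Write $F_j=\varphi_j+\pi_j^Tp+\chi_j^Tq$. For $c=(c_0,c')\in\mathbb R^{1+r}$ and $\mu=(\alpha,\theta)\in\mathbb R^{1+m}$, define bilinear forms

$$B_0(c,\mu)=c_0\alpha,\qquad B_j(c,\mu)=-\big(\varphi_jc_0\alpha+\alpha\pi_j^Tc'+c_0\chi_j^T\theta\big)\quad(1\le j\le J).$$

Let $f_j,g_j$ be determined by $B_j(c,\mu)=c^T(\alpha f_j+g_j\theta)$. Put $\lambda_0=1$ and $\lambda_j=2$ for $j\ge1$. We will reduce (2) to the inequalities

$$B_j(c,\mu)+\lambda_j\rho\ge1\qquad(0\le j\le J). \tag{10}$$

If $c_0,\alpha>0$, put $\kappa=c_0\alpha$, $p=c'/c_0$, and $q=\theta/\alpha$. Then (10) reads

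$$\kappa+\rho\ge1,\qquad2\rho\ge1+\kappa F(p,q). \tag{11}$$

Let $N=d(D+1)$, and let $T_N$ be the Chebyshev polynomial of degree $N$. Choose distinct rationals $s_0,\dots,s_J\in(-1,1)$. Each set $\Gamma_j=T_N^{-1}(s_j)$ consists of $N$ distinct real points. The polynomials $T_N-s_j$ differ only in their constant terms. By Newton's identities, their roots have the same power sums of orders less than $N$. Hence *a polynomial of degree less than $N$ has the same mean on every $\Gamma_j$.*

Put $\Pi(s)=\prod_{j=0}^J(s-s_j)$. Let $H_j$ be the polynomial of degree at most $2J+1$ with $H_j(s_i)=\delta_{ij}$ and $H_j'(s_i)=0$ for all $i$. Uniqueness of Hermite interpolation gives $\sum_jH_j=1$.

The function $H_j/\Pi^2$ tends to $+\infty$ at $s_j$, has no other pole, and tends to zero at infinity. It is therefore bounded below. Choose an integer $K>0$ with $H_j+K\Pi^2\ge0$ for all $j$, and put $\sigma_j=(H_j+K\Pi^2)\circ T_N$. Then

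$$\sigma_j\ge0,\qquad\sum_j\sigma_j\ge1,\qquad\sigma_j=\delta_{ij}\ \text{on }\Gamma_i .$$

The system and the weight are

$$\dot y=\sum_{j=0}^J\sigma_j(z)(f_j+g_ju),\qquad\dot z=0,\qquad\Lambda=\sum_{j=0}^J\lambda_j\sigma_j(z)+\Pi(T_N(z))^4 .$$

Nonnegative univariate polynomials are SOS, so $\Lambda-1\in SOS$. The degree of $\Lambda$ is $4(J+1)N$. The other terms of (2) have degree at most $D+d+2(J+1)N$, which is smaller. Thus (2) always forces $\rho\ge0$.

**Step 1: constant solutions.** Suppose $\nabla_yb=c$ and $\mu$ are constant, $\eta=0$, $\rho\ge0$, and (10) holds. Then the polynomial in (2) equals

$$\sum_j\sigma_j\big(B_j(c,\mu)+\lambda_j\rho-1\big)+\Big(\sum_j\sigma_j-1\Big)+\rho\,\Pi(T_N)^4 .$$

It is univariate and nonnegative, and hence SOS.

If $F(p,q)=v>0$, then (11) holds with $\kappa=1/(2+v)$ and $\rho=\psi(v)$. If $F(p,q)<0$, it holds with $\rho=0$ and $\kappa$ large. Any $\kappa>0$ can be obtained by scaling either $c$ or $\mu$.

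**Step 2: averaging.** Fix one of $c,\mu$, with positive first entry. Suppose the corresponding function $F(p,\cdot)$ or $F(\cdot,q)$ has a unique minimizer, with value $v>0$. Let the other argument be a vector $\omega(z)$ of polynomials of degree less than $N$, and abbreviate the forms to $B_j(\omega)$. Suppose that $\rho\ge0$, $s\in\mathbb R$, and

$$B_j(\omega(z))+\lambda_j\rho+s\ge1\qquad(z\in\Gamma_j,\ 0\le j\le J). \tag{12}$$

We claim the following.

- (A) $s\ge1-2\rho$.
- (B) If $s=0$, then $\rho\ge\psi(v)$. Equality forces $\omega$ to be the constant $\omega^*$ that corresponds to the minimizer and to $\kappa=1/(2+v)$.

Let $\bar\omega$ be the common mean of $\omega$ on the sets $\Gamma_j$. Averaging (12) gives $B_j(\bar\omega)+\lambda_j\rho+s\ge1$ for all $j$. If $s<1-2\rho$, then every $B_j(\bar\omega)$ is positive. The first entry of $\bar\omega$ is then positive, and $F$ is negative at the corresponding point. This contradicts $v>0$ and proves (A).

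Now let $s=0$ and $\rho\le\psi(v)<1$. The vector $\bar\omega$ satisfies (10), so $\kappa\ge1-\rho>0$. By (11),

$$2\rho\ge1+\kappa F\ge1+(1-\rho)v .$$

This gives $\rho\ge\psi(v)$. Hence equality holds throughout, and $\bar\omega=\omega^*$. The same argument shows that $\omega^*$ is the only constant solution of (10) with $\rho=\psi(v)$.

Let $j$ be an index for which (10) is tight at $\omega^*$. The polynomial $B_j(\omega(z)-\omega^*)$ is nonnegative on $\Gamma_j$ and has mean zero there. It therefore has $N$ roots and vanishes identically. For any $z$ and small $\delta>0$, the vector $\omega^*+\delta(\omega(z)-\omega^*)$ then satisfies all of (10). Uniqueness gives $\omega(z)=\omega^*$, which proves (B).

**Step 3: the containment constraint.** Suppose $b$ represents $p$, and (3) holds with constants $\beta\ge0$ and $w$. If $w<0$, the polynomial in (3) is unbounded below in $y$. If $w=0$, it is either unbounded below or equal to $-1$. So $w>0$, and evaluation at $x=0$ gives $\beta>0$.

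For any fixed constants $\beta,w>0$, constraint (3) implies $\{b\ge0\}\subseteq\mathcal S$. It is satisfied by $c^Ty-K'$ for every $c$, once $K'$ is large enough.

**Step 4: part (a).** By Step 1 and Definition 2, the value $\psi(v)$ is attained with constant multipliers. If $v<0$, this is optimal because $\rho\ge0$.

Let $v>0$, and take any feasible multipliers. For fixed $y'$ and $\ell\in\mathbb R$, solve $b=\ell$ for $y_0$. This gives a polynomial curve parametrized by $z$, of degree at most $d$. Along it, $(\alpha,\theta)$ has degree at most $dD<N$.

For $\ell=0$, evaluating (2) at $z\in\Gamma_j$ gives (12) with $s=0$. By (B), the optimal value is $\psi(v)$.

By Assumption 1, the returned $\eta,\beta,w$ are constant. For general $\ell$ we then obtain (12) with $s=\eta\ell$. Since $\ell$ is arbitrary, (A) forces $\eta=0$. Now (B) applies on every curve, and the curves cover $\mathbb R^n$. So $(\alpha,\theta)$ is the constant $\omega^*$. Step 3 gives $\beta,w>0$, and the multipliers represent $q$.

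**Step 5: part (b).** By Steps 1 and 3, an affine $b$ attains $\psi(v)$. If $v<0$, this is optimal.

Let $v>0$, and take any feasible $b$. For fixed $y$, the vector $\omega(z)=\nabla_yb(y,z)$ has degree less than $N$ and satisfies (12) with $s=0$. By (B), the optimal value is $\psi(v)$, and every optimal $b$ has $\nabla_yb\equiv\omega^*$. Thus $b=(\omega^*)^Ty+e(z)$. It satisfies (3) with the fixed constants $\beta,w$, so it represents $p$.

**Step 6: parts (c) and (d).** If $v<0$, the final candidate satisfies (2) with $\rho=0$, $\eta=0$, and some constants $\alpha>0$ and $\theta$. Under the constant input $\theta/\alpha$, trajectories exist for all time, and $\dot b\ge1/\alpha$ everywhere. Hence $\nabla b\ne0$, the set $\{b\ge0\}$ is nonempty, and the strict boundary condition holds. Containment follows from Step 3. This proves (c).

For (d), choose $z\in\Gamma_j$ and $y$ with $b(y,z)=0$. At this point $L_gb=-c_0\chi_j^T=0$ and $L_fb=-c_0F_j(p)<0$. So $b$ is not a CBF. ∎

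## Appendix C. Proof of Lemma 4

The vector $\xi$ has the following coordinates:

- two loading coordinates $X_1,X_2$, which come first;
- two initial coordinates $I_1,I_2$;
- a coordinate $A_s$ for each state $s$;
- coordinates $Y_s,Z_s$ for each test state $s$;
- a coordinate $R_i$ for each counter $i$.

The counters are read by the linear forms $r_1=R_1+I_2$ and $r_i=R_i$ for $i>1$. The current state is read by linear forms $e_{s'}$. Each $e_{s'}$ is the sum of the following terms:

- $I_1$, if $s'$ is the initial state;
- $A_s$, for each increment state $s$ that leads to $s'$;
- $Y_s-Z_s$, for each test state $s$ whose zero branch leads to $s'$;
- $A_s-Y_s+Z_s$, for each test state $s$ whose nonzero branch leads to $s'$;
- $A_{s'}/\gamma$, if $s'$ is the accepting state.

Let $i(s)$ be the counter tested in state $s$. The map $\Phi$ assigns the new values

$$\begin{aligned}
&X_1,X_2\leftarrow0,\qquad I_1\leftarrow\gamma(X_1)_+,\qquad I_2\leftarrow\gamma(X_2)_+,\\
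&A_s\leftarrow\gamma(e_s-X_1)_+,\\
&Y_s\leftarrow\gamma(2e_s-2r_{i(s)}-X_1)_+,\qquad Z_s\leftarrow\gamma(e_s-2r_{i(s)}-X_1)_+,\\
&R_i\leftarrow\gamma\Big(r_i+\sum_{s\text{ increments }i}e_s-\sum_{s\text{ tests }i}e_s-X_1\Big)_+ .
\end{aligned}$$

This has the form $(W\xi)_+$ with $W$ dyadic.

Say that $\xi\ge0$ *encodes* the configuration $(s;k_1,k_2,\dots)$ at scale $\lambda>0$ if

- $X_1=X_2=0$;
- $e_s=\lambda$, and $e_{s'}=0$ for $s'\ne s$;
- $r_i/\lambda\in[k_i,k_i+\frac12]$ for every $i$.

*Loading.* For $C$ large, (9) implies that $\xi_0\in\mathcal K$, that $\lambda_0:=X_1\in[\sigma/2,2\sigma]$, and that $X_2/X_1\in[k,k+\frac12]$. It also makes the arguments in the updates of $A_s,Y_s,Z_s,R_i$ negative, because the forms $e_s,r_i$ do not involve $X_1$ or $X_2$. So only $I_1$ and $I_2$ can be nonzero in $\xi_1$. This vector encodes the initial configuration at scale $\gamma\lambda_0$.

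*One step.* Suppose $\xi$ encodes a configuration with nonhalting state $s$ at scale $\lambda$. After the update, $A_s=\gamma\lambda$. The coordinates $I_1,I_2$ and all coordinates belonging to other states are zero. A counter not used by $s$ gets $R_i=\gamma r_i$. For the counter used by $s$ there are three cases.

- At an increment, $R_i=\gamma(r_i+\lambda)$.
- At a test with $k_i\ge1$, we get $Y_s=Z_s=0$ and $R_i=\gamma(r_i-\lambda)$.
- At a test with $k_i=0$, we have $r_i\le\lambda/2$. So $Y_s-Z_s=\gamma\lambda$ and $R_i=0$.

In each case $\Phi(\xi)$ encodes the next configuration at scale $\gamma\lambda$. By induction, for $1\le t\le T+1$, the vector $\xi_t$ encodes the configuration after $t-1$ steps at scale $\gamma^t\lambda_0$.

*Halting.* Suppose $T<\infty$. The last instruction applied to each counter is a test that finds it zero, so every $r_i$ is exactly zero at $\xi_{T+1}$. The only nonzero coordinate of $\xi_{T+2}$ is therefore $A_s=\gamma^{T+2}\lambda_0$, where $s$ is the halting state. If $s$ accepts, then $e_s=A_s/\gamma$, and this vector is fixed by $\Phi$. If $s$ rejects, all forms $e_{s'}$ vanish, and the next vector is zero.

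*Norms.* For $t\le1$ the bounds follow from the loading step. For $2\le t\le T+2$, one coordinate $A_s$ equals $\gamma^t\lambda_0$, which gives the lower bound. The coordinates $A,Y,Z$ sum to at most $4\gamma^t\lambda_0$. The coordinates $R_i$ sum to at most $(k+t+n_c/2)\gamma^t\lambda_0$, where $n_c$ is the number of counters. Enlarging $C$ gives the upper bound. ∎
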